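# Replica Symmetry Breaking and the Iteration Complexity of Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In high-dimensional non-convex learning, iterative algorithms reach a sharply defined training error when the number of iterations diverges after the dimension. Montanari and Zhou computed this value for a two-stage approximate message passing (AMP) algorithm in Gaussian index models. Their analysis leaves open how many iterations are needed, and whether another method could use far fewer.

We study this question for single-index models with $n/d\to\alpha$. An algorithm runs for $T$ rounds. In each round it may multiply $o(d)$ vectors by the design matrix and by its transpose, and computation is otherwise unrestricted. We prove that the best such algorithm misses the threshold by $(\mathsf C+o(1))/T$, where $\mathsf C$ is an explicit integral of the Parisi order parameter. The constant is positive exactly when replica symmetry is broken. It is attained by an AMP algorithm that uses one vector per round.

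The results apply when the extended Parisi problem has a stationary point in the interior of the Bayes AMP feasible region. We prove that stationary points exist under an explicit condition, and verify all hypotheses in a weak-signal model.

## 1 Introduction

The cost of training a model is usually counted in passes over the data. For convex empirical risks, the number of passes required is well understood [NY83]. Much less is known when the risk is non-convex and the number of parameters is comparable to the sample size.

In this regime, Montanari and Zhou [MZ26] constructed a two-stage AMP algorithm for empirical risk minimization (ERM). They expressed its training error through a Parisi-type formula, and conjectured that no polynomial-time algorithm does better. This value is approached only as the lengths of both stages diverge, and no rate is given. We therefore ask:

> **Q** *How close to the algorithmic threshold can any first-order method get in $T$ iterations?*

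To fix ideas, suppose that $y_i=\sqrt\lambda\,\varphi(\langle\boldsymbol w_*,\boldsymbol x_i\rangle)+\varepsilon_i$, and that we train one neuron with weight $\boldsymbol w\in\mathbb S^{d-1}$. The threshold of [MZ26] is described by a function $\mu$ on $[0,1]$ and a scalar $c>0$. Under the hypotheses stated below, we establish the following picture.

1. If $\mu=0$ and this replica symmetric solution is strictly stable, then $O(\log(1/\eta))$ iterations bring the training error within $\eta$ of the threshold.
2. If $\mu\neq0$, then $(\mathsf C+o(1))/\eta$ iterations are necessary and sufficient, where
$$
\mathsf C=\frac1{2\alpha}\left(\int_0^1\frac{\sqrt{\mu(t)}}{c+\int_t^1\mu(s)\,ds}\,dt\right)^2. \tag{1.1}
$$

In the second case, neither momentum, Hessian-vector products nor parallel queries can improve the rate or the constant.

### 1.1 Technical setting: Single-index model and $T$-round algorithms

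**Assumption 1.** Given $\boldsymbol w_*\sim\mathrm{Unif}(\mathbb S^{d-1})$, the pairs $(\boldsymbol x_i,y_i)_{i\le n}$ are i.i.d., with $\boldsymbol x_i\sim\mathsf N(0,\boldsymbol I_d)$ and $y_i=\varphi(\langle\boldsymbol w_*,\boldsymbol x_i\rangle,\varepsilon_i)$. The noise is independent of the covariates, the labels are sub-Gaussian, and $n/d\to\alpha\in(0,\infty)$. The function $h:\mathbb R^2\to\mathbb R$ and its derivative $\partial_zh$ are Lipschitz. Further, $h(y,\cdot)\in C^3$, with $|\partial_z^jh|\le K$ for $j=1,2,3$.

ERM with loss $-h$ is the problem
$$
\text{maximize}\quad \widehat H_n(\boldsymbol w)=\frac1n\sum_{i=1}^nh(y_i,\langle\boldsymbol w,\boldsymbol x_i\rangle),\qquad\text{subject to}\quad\boldsymbol w\in\mathbb S^{d-1}.
$$
The test error of $\boldsymbol w$ depends only on its overlap $\langle\boldsymbol w,\boldsymbol w_*\rangle$. Let $\boldsymbol X\in\mathbb R^{n\times d}$ have rows $\boldsymbol x_i$.

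**Definition 1.** A *$T$-round algorithm* receives $\boldsymbol y$ and a random seed. In each round $j=1,\dots,T$, it chooses $\boldsymbol V_j\in\mathbb R^{d\times b}$ and observes $\boldsymbol X\boldsymbol V_j$. It then chooses $\boldsymbol U_j\in\mathbb R^{n\times b}$ and observes $\boldsymbol X^{\mathsf T}\boldsymbol U_j$. Finally, it outputs $\widehat{\boldsymbol w}\in\mathbb S^{d-1}$. Each choice is an arbitrary measurable function of the past, and $b=o(d)$.

Gradient methods and AMP are of this form, with one round per iteration.

For a closed interval $I\subseteq[-1,1]$, let $\mathscr V_T(I)$ be the supremum of the numbers $v$ for which some $T$-round algorithm satisfies
$$
\mathbb P\big(\widehat H_n(\widehat{\boldsymbol w})\ge v\big)\to1,\qquad \mathrm{dist}\big(\langle\widehat{\boldsymbol w},\boldsymbol w_*\rangle,I\big)\to0\ \text{ in probability}.
$$
We write $\mathscr V_T(r)$ when $I=\{r\}$, and $\mathscr V_T$ when $I=[-1,1]$. The limit $n\to\infty$ is always taken at fixed $T$.

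### 1.2 Connection with query complexity

Incremental algorithms for spin glasses were introduced in [Sub21, Mon21, EMS21]. Two-stage versions appear in [Sel24, MZ24, MZ26]. Matching thresholds for Lipschitz algorithms are known for spin glasses [HS22] and for projection pursuit without a signal [HSS26]. These results locate the limit as $T\to\infty$, but not the optimal speed of convergence.

Lower bounds at a finite number of iterations are known for estimation error [CMW20] and for random quadratic problems [SER18, BHSW20]. The closest work in technique is that of Zhang and Sun [ZS26] on the binary perceptron. They show that algorithms using $o(d)$ matrix-vector products obey a constraint on the remaining variance of a martingale, and deduce the capacity of this class. They also find that $2\log^*d+O(1)$ products are necessary and sufficient to satisfy every constraint at a fixed load below capacity.

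Our question concerns the cost of approaching the threshold itself. We are not aware of an earlier sharp answer to it in a model with replica symmetry breaking.

### 1.3 General approach

**Impossibility.** We use Gaussian conditioning as in [ZS26, Section 3], but keep track of individual rounds. A correction computed from one response can act only through directions not yet queried. This delay forces slack in the variance constraint, and the Parisi order parameter is the price of that slack. Summing over rounds resembles the area argument of Sason and Wiechman [SW09] for iterative decoding. A stability estimate for near-optimal controls then gives the sharp constant.

**Achievability.** We modify the algorithm of [MZ26] in three ways. We average the first-stage iterates, in the spirit of [PJ92]. We use full stochastic integrals in the second stage, in place of Euler increments. Finally, we choose the step sizes that give equality in the lower bound.

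### 1.4 Summary of main results and paper organization

**Lower bound.** Theorem 3.1 bounds the value of every $T$-round algorithm at a given test error. It holds even if the algorithm is told $\boldsymbol w_*$.

**Matching algorithm.** Theorem 3.2 attains this bound up to $o(1/T)$, with $b=1$ and without knowledge of $\boldsymbol w_*$.

**Existence and unconstrained ERM.** Theorem 4.1 proves that the order parameter exists under an explicit condition; its existence is assumed in [MZ26]. The theorem also removes the constraint on the test error.

**Large $n/d$.** Proposition 5.1 verifies the hypotheses in a weak-signal model and evaluates the constant. It also gives a lower bound for the ReLU example of [MZ26].

Sections 6–9 contain the proofs, with some details deferred to the appendices. We treat one neuron and one index, as does the duality theorem of [MZ26]. The conjecture concerning all polynomial-time algorithms remains open.

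### 1.5 Definitions and notation

Boldface denotes objects whose dimension grows with $n$. For a random variable, $\|\cdot\|$ is the $L^2$ norm. We let $G,Z\sim\mathsf N(0,1)$ and the noise $\varepsilon$ be independent, and set $Y=\varphi(G,\varepsilon)$. We write $K_+=\max(0,\sup\partial_z^2h)$.

Let $\omega$ denote independent auxiliary randomness, and let $W$ be an independent Brownian motion. Set $\mathcal F_t=\sigma(G,\varepsilon,\omega,(W_s)_{s\le t})$. Given $r\in[-1,1]$, define
$$
B_t=rG+W_t-W_{r^2},\qquad t\in[r^2,1].
$$

## 2 Background: The extended Parisi functional

We recall the functional of [MZ26, Section 6]. Let $\mathscr L$ consist of the pairs $(\mu,c)$ such that $\mu\in L^1[0,1]$ is bounded on each $[0,\tau]$ with $\tau<1$, and
$$
\ell(t):=c+\int_t^1\mu(s)\,ds>0\qquad\text{for all }t\in[0,1].
$$
Let $\mathscr L_+$ be the subset on which $\mu\ge0$. Put $\gamma=1/\ell$, so that $\gamma'=\mu\gamma^2$. Let $f=f_y$ solve
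$$
\partial_tf+\tfrac12\mu(t)(\partial_xf)^2+\tfrac12\partial_x^2f=0,\qquad f_y(1,x)=\sup_u\Big\{h(y,x+u)-\frac{u^2}{2c}\Big\}. \tag{2.1}
$$
Define
$$
\mathsf F(\mu,c,r)=\mathbb Ef_Y(r^2,rG)+\frac1{2\alpha}\int_{r^2}^1\gamma(t)\,dt,\qquad \mathsf P(r)=\inf_{\mathscr L_+}\mathsf F(\mu,c,r).
$$
Let $dX_t=\mu(t)\partial_xf_Y(t,X_t)\,dt+dB_t$ with $X_{r^2}=rG$, and set
$$
J_t=\partial_xf_Y(t,X_t),\qquad A_t=\partial_x^2f_Y(t,X_t),\qquad \Theta(t)=\mathbb EJ_t^2-\frac1\alpha\int_{r^2}^t\gamma^2.
$$
The process $J$ is a bounded martingale, and $J_1$ denotes its limit.

**Definition 2.** Let $|r|<1$, $q\in[r^2,1]$, and $(\mu,c)\in\mathscr L$ with $\mu=0$ on $[0,q]$. The triple $(\mu,c,q)$ is *stationary at $r$* if:

- (i) $\Theta=0$ on $[q,1]$.
- (ii) $\mathbb Eh(Y,X_1+cJ_1)=\mathsf F(\mu,c,r)$.
- (iii) If $q=1$, then $cK_+<1$ and $\alpha c^2\,\mathbb EA_1^2\le1$.

We speak of *replica symmetry* if $q=1$, and of *replica symmetry breaking* if $q<1$.

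The algorithm needs two further conditions. The first is stationarity in the overlap:
$$
\mathbb E[GJ_q]-r\,\mathbb EA_q=r\gamma(q)/\alpha. \tag{2.2}
$$
The second says that $(r,q)$ lies strictly within the Bayes AMP feasible region:
$$
\mathbb E[G|Y]\not\equiv0,\qquad q>r^2,\qquad \frac{r^2}{q-r^2}<c_{\rm Bayes}^2. \tag{2.3}
$$
Here $c_{\rm Bayes}$ is the smallest $v\ge0$ with $v^2=\alpha\,\mathbb E\big[\mathbb E[G-vZ\mid vG+Z,Y]^2\big]$, or $+\infty$ if there is none.

Conditions (i), (ii) and (2.2) are the optimality conditions used to prove strong duality in [MZ26, Section 8.2].

**Lemma 2.1.** If $(\mu,c,q)$ is stationary, then for almost every $t\in(q,1)$,
$$
\mu(t)=\frac{\mathbb E\big[\partial_x^3f_Y(t,X_t)^2\big]}{2\,\mathbb E\big[A_t^2(A_t+\gamma(t))\big]}>0. \tag{2.4}
$$

Identities of this type are classical; see [AC15, FPS+17]. The lemma shows that the constant (1.1), namely
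$$
\mathsf C=\frac1{2\alpha}\Big(\int_q^1\sqrt{\gamma'(t)}\,dt\Big)^2,
$$
is positive if and only if $q<1$. It is finite because $\gamma'\in L^1$.

## 3 Main results (I): Iteration complexity at a given test error

**Theorem 3.1 (Impossibility).** Let $(\mu,c,q)$ be stationary at $r$. For every $\tau<1$ there is $C_\tau<\infty$ such that, for all $T\ge1$,
$$
\mathscr V_T(r)\le\mathsf F(\mu,c,r)-\left(\frac{\int_0^\tau\sqrt{\gamma'(t)}\,dt}{\sqrt{2\alpha(T+1)}+C_\tau}\right)^2. \tag{3.1}
$$
In particular, $\mathscr V_T(r)\le\mathsf F(\mu,c,r)-(\mathsf C-o(1))/T$. The same bounds hold for algorithms that are given $\boldsymbol w_*$.

**Theorem 3.2 (Achievability).** Let $(\mu,c,q)$ be stationary at $r$, and assume (2.2) and (2.3). Then:

(a) There are $T$-round AMP algorithms with $b=1$, limiting overlap $r$, and value at least $\mathsf F(\mu,c,r)-(\mathsf C+o(1))/T$. Consequently,
$$
\lim_{T\to\infty}T\,\big(\mathsf F(\mu,c,r)-\mathscr V_T(r)\big)=\mathsf C.
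$$

(b) If $q=1$ and $\alpha c^2\,\mathbb EA_1^2<1$, then $\mathsf F(\mu,c,r)-\mathscr V_T(r)$ decays exponentially in $T$.

**Remark 1 (Test error).** The algorithm reaches overlap $r$ after a number of rounds that does not depend on $T$. All remaining rounds reduce the training error without improving the test error.

## 4 Main results (II): Existence and unconstrained ERM

Let $\bar h_r(y,x)=\mathbb Eh(y,x+\sqrt{1-r^2}Z)$.

**Definition 3.** An overlap $r\in(-1,1)$ is *regular* if there is $\ell_0>0$ such that $\ell_0K_+<1$ and
$$
\inf_{c>0}\mathsf F(0,c,r)<\mathbb E\sup_u\Big\{\bar h_r(Y,rG+u)-\frac{u^2}{2\ell_0}\Big\}. \tag{4.1}
$$

This condition can be checked without solving a nonlinear PDE.

**Remark 2.** Every $r\in(-1,1)$ such that
$$
\sqrt\alpha\;\mathbb E\big[\partial_x\bar h_r(Y,rG)^2\big]>6K^2 \tag{4.2}
$$
is regular, with $\ell_0=1/(2K)$. Indeed, $f_y(1,\cdot)\le h(y,\cdot)+cK^2/2$, so the left side of (4.1) is at most $\mathbb E\bar h_r+K/\sqrt\alpha$. By Taylor's formula, the right side is at least $\mathbb E\bar h_r+\mathbb E(\partial_x\bar h_r)^2/(6K)$.

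Large $\alpha$ is not required in general. Suppose that each $h(y,\cdot)$ is concave and monotone with supremum $0$, as for logistic loss. Letting $\ell_0\to\infty$ shows that $r$ is regular whenever $\inf_c\mathsf F(0,c,r)<0$.

**Theorem 4.1.**

(a) *Existence.* At every regular $r$ there is a unique stationary triple $(\mu_r,c_r,q_r)$, and $\mathsf F(\mu_r,c_r,r)=\mathsf P(r)$. Its constant $\mathsf C(r)$ is continuous on the open set of regular overlaps.

(b) *Sharp rate.* Let $I\subseteq[-1,1]$ be a closed interval. Suppose that every maximizer $r$ of $\mathsf P$ over $I$ is interior to $I$, is regular, and satisfies (2.3) with $q=q_r$. Then
$$
\lim_{T\to\infty}T\Big(\max_I\mathsf P-\mathscr V_T(I)\Big)=\min_{r\in\arg\max_I\mathsf P}\mathsf C(r).
$$

**Remark 3.** If part (b) applies with $I=[-1,1]$, then $\max\mathsf P$ equals the threshold $\mathscr V^{\rm AMP}_{1,\alpha,\varphi}(h)$ of [MZ26]. One inequality holds because their algorithm uses finitely many rounds. The other holds because the pair $(F,\phi^*)$ in Section 8 is feasible for their control problem.

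## 5 Intermezzo: Large $n/d$ and weak signals

As in [MZ26, Section 5], let $Y=\sqrt\lambda\,\varphi(G)+\varepsilon$ with $\varepsilon\sim\mathsf N(0,1)$, and consider the limit
$$
\alpha\to\infty,\qquad\alpha\lambda\to\bar\alpha\in(0,\infty). \tag{5.1}
$$
Take $h(y,z)=\chi(y)\sigma(z)$, where $\mathbb E\chi(\varepsilon)=0$ and $\mathbb E\chi'(\varepsilon)=1$. Set $\beta=\mathbb E\chi(\varepsilon)^2$. The correlation loss of [MZ26] has $\chi(y)=y$ and $\beta=1$.

Assume that $\varphi$ and $\sigma$ are Lipschitz, that their first Hermite coefficients $\varphi_1,\sigma_1$ are nonzero, and that $\sigma$ is not affine. For standard Gaussians $G,G_t$ with correlation $t$, write $\xi_{\varphi\sigma}(t)=\mathbb E\varphi(G)\sigma(G_t)$. Define $\xi_{\varphi\varphi}$ and $\xi=\xi_{\sigma\sigma}$ in the same way.

Let $q(r)$ minimize $\xi'(q)/(q-r^2)$ over $(r^2,1]$, with $q(\pm1)=1$. With $q=q(r)$, put
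$$
\overline{\mathsf P}(r)=\xi_{\varphi\sigma}(r)+\sqrt{\frac\beta{\bar\alpha}}\left(\sqrt{(q-r^2)\xi'(q)}+\int_q^1\sqrt{\xi''(t)}\,dt\right),
$$
$$
\overline{\mathsf C}(r)=\frac14\sqrt{\frac\beta{\bar\alpha}}\left(\int_q^1\frac{\xi'''(t)^{1/2}}{\xi''(t)^{1/4}}\,dt\right)^2.
$$

**Proposition 5.1.**

(a) Suppose that $\chi$, $\sigma$ and their first three derivatives are bounded and continuous. Suppose also that $\overline{\mathsf P}$ has a unique maximizer $r_*$, and that $x=\bar\alpha(1-x)\xi'_{\varphi\varphi}(x)$ has a unique root in $[0,1]$. Then Theorem 4.1(b) applies with $I=[-1,1]$ for all sufficiently large $\alpha$ along (5.1). After division by $\sqrt\lambda$, the threshold and the constant converge to $\overline{\mathsf P}(r_*)$ and $\overline{\mathsf C}(r_*)$.

(b) If $\chi(y)=y$, then without further smoothness assumptions,
$$
\limsup_{(5.1)}\frac{\mathscr V_T}{\sqrt\lambda}\le\max\overline{\mathsf P}-\frac1T\Big(\min_{\arg\max\overline{\mathsf P}}\overline{\mathsf C}-o_T(1)\Big).
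$$

**A misspecified model.** Let $\varphi(z)=\max(z,0)$, $\sigma(z)=\sin2z$ and $\chi\propto\tanh$. The root in part (a) is unique, since $(1-x)\xi'_{\varphi\varphi}(x)=(1-x)(\frac14+\frac{\arcsin x}{2\pi})$ is decreasing. Here $\xi(t)=e^{-4}\sinh4t$, so $q(0)<1$ solves $4q\tanh4q=1$.

The second term of $\overline{\mathsf P}$ has a unique, nondegenerate maximum at $0$; see (A.1). For small $\bar\alpha$, the maximizer $r_*$ is therefore unique and close to $0$. This gives examples at finite $\alpha$ in which all our hypotheses hold and $\mathsf C>0$.

**Well-specified ReLU.** Let $\varphi(z)=\sigma(z)=\max(z,0)$ and $\chi(y)=y$. Then $\xi''(t)=1/(2\pi\sqrt{1-t^2})$, so $q(r)<1$ whenever $|r|<1$. Part (b) gives a lower bound of order $1/T$ for every $\bar\alpha$, with
$$
\overline{\mathsf C}(r)=\frac1{4\sqrt{2\pi\bar\alpha}}\left(\int_{q(r)}^1\frac{\sqrt t}{(1-t^2)^{5/8}}\,dt\right)^2.
$$

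## 6 Technical preliminaries

**Solution to the Parisi PDE.** The following estimates are standard in form; compare [JT16, MZ24]. Appendix B gives the proof.

**Lemma 6.1.** Let $(\mu,c)\in\mathscr L$.

(a) The function $f_y$ is continuous on $[0,1]\times\mathbb R$, and $f_y-h(y,\cdot)$ is bounded uniformly in $y$. For $t<1$,
$$
|\partial_xf|\le K,\qquad \partial_x^2f+\gamma\ge\frac{\gamma^2}{\gamma+K}.
$$

(b) For $\tau<1$ and $j\ge1$, the derivative $\partial_x^jf_y$ is bounded and Lipschitz in $(t,x,y)$ on $\{t\le\tau\}$. The constants depend only on $h,j,\tau$ and $\sup_{t\le(1+\tau)/2}|\mu(t)|$.

(c) Suppose that $\mu\ge0$, $\ell(0)\le\ell_0$ and $\ell_0K_+<1$. Then $|\partial_x^2f|,|\partial_x^3f|\le C(h,\ell_0)$ up to $t=1$, and $\partial_xf_y(1,x)$ is Lipschitz in $(x,y)$.

Differentiating (2.1) and applying Itô's formula gives $dJ_t=A_t\,dB_t$ and $dA_t=-\mu A_t^2\,dt+\partial_x^3f\,dB_t$. Hence
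$$
\Theta'=\mathbb EA^2-\frac{\gamma^2}\alpha,\qquad \Theta''=\mathbb E(\partial_x^3f)^2-2\mu\Big(\mathbb EA^3+\frac{\gamma^3}\alpha\Big)\quad\text{a.e.} \tag{6.1}
$$
Wherever $\Theta'=0$, Lemma 6.1(a) gives
$$
\mathbb EA^3+\frac{\gamma^3}\alpha=\mathbb E[A^2(A+\gamma)]\ge\frac{\gamma^4}{\alpha(\gamma+K)}. \tag{6.2}
$$

*Proof of Lemma 2.1.* On $(q,1)$ we have $\Theta'=\Theta''=0$, which yields the formula. By Girsanov's theorem, $X_t$ has full support given $(Y,G)$. If the numerator vanished, $f_Y(t,\cdot)$ would be both quadratic and Lipschitz, and so $A_t=0$. This contradicts $\Theta'(t)=0$. ∎

**Verification argument.** For $D\in L^2(\mathcal F_1)$, write
$$
D_t=\mathbb E[D|\mathcal F_t]=D_{r^2}+\int_{r^2}^t\phi_s\,dB_s.
$$
Define a weighted norm and the *slack* $S$ by
$$
\|D\|_\gamma^2=\gamma(r^2)\|D_{r^2}\|^2+\int_{r^2}^1\gamma\,\mathbb E\phi_t^2\,dt,\qquad S(t)=1-t-\alpha\|D-D_t\|^2.
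$$
The Lagrangian is
$$
\mathcal E(D)=\mathbb Eh(Y,B_1+D)-\frac12\|D\|_\gamma^2+\frac1{2\alpha}\int_{r^2}^1\gamma.
$$
Integration by parts gives
$$
\mathcal E(D)=\mathbb Eh(Y,B_1+D)+\frac{\gamma(r^2)}{2\alpha}\big(1-r^2-\alpha\|D\|^2\big)+\frac1{2\alpha}\int_{r^2}^1S\gamma'. \tag{6.3}
$$

Set $D_t^*=X_t+J_t/\gamma(t)-B_t$. Since $(1/\gamma)'=-\mu$, this is a bounded martingale with integrand $\phi_t^*=A_t/\gamma(t)$. Write $D^*=D_1^*$. For every $D$,
$$
\langle D^*,D\rangle_\gamma=\mathbb E[J_1D]. \tag{6.4}
$$
The next lemma is the verification argument of [MZ24, MZ26], with its remainder retained.

**Lemma 6.2.** Let $(\mu,c)\in\mathscr L$ and $r^2\le\tau<1$. There is $\kappa_\tau>0$ such that, for all $D$,
$$
\mathcal E(D)\le\mathsf F(\mu,c,r)-\kappa_\tau\|D_\tau-D^*_\tau\|^2. \tag{6.5}
$$
The constant depends only on the bounds in Lemma 6.1(b) and on upper and lower bounds for $\gamma$. If $cK_+<1$, then $\mathcal E(D^*)=\mathsf F(\mu,c,r)$.

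*Proof.* We suppress $y$. Let
$$
V(t,z)=\min_x\Big\{f(t,x)+\frac{\gamma(t)}2(x-z)^2\Big\}.
$$
For $t<1$, the unique minimizer $x(t,z)$ solves $z=x+\partial_xf/\gamma$. Put $\theta(t,z)=\partial_x^2f(t,x(t,z))/\gamma(t)$. On $\{t\le\tau\}$, the function $1+\theta$ is bounded above and away from zero, and is Lipschitz in $z$. The envelope theorem and (2.1) give
$$
\partial_zV=\partial_xf,\qquad\partial_z^2V=\frac{\gamma\theta}{1+\theta},\qquad\partial_tV=-\frac{\gamma\theta}2.
$$
Consequently, for every $\phi\in\mathbb R$,
$$
\partial_tV+\frac12(1+\phi)^2\partial_z^2V-\frac\gamma2\phi^2=-\frac{\gamma\,(\phi-\theta)^2}{2(1+\theta)}. \tag{6.6}
$$

The function $z\mapsto V(r^2,z)-\gamma(r^2)(z-rG)^2/2$ has second derivative $-\gamma/(1+\theta)$. Its maximum is $f(r^2,rG)$, attained at $z=rG+D^*_{r^2}$. At the other endpoint, $V$ is continuous and $V(1,\cdot)\ge h$.

Apply Itô's formula to $V(t,B_t+D_t)$ and let $t\uparrow1$. For some $\kappa>0$ we obtain
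$$
\mathsf F-\mathcal E(D)\ge\kappa\left(\|D_{r^2}-D^*_{r^2}\|^2+\int_{r^2}^\tau\mathbb E\big(\phi_t-\theta(t,B_t+D_t)\big)^2dt\right).
$$
Since $\phi_t^*=\theta(t,B_t+D^*_t)$ and $\theta$ is Lipschitz, Gronwall's inequality bounds $\|D_\tau-D_\tau^*\|^2$ by a constant times the expression in parentheses. This proves (6.5).

If $cK_+<1$, choosing $x=z-c\,\partial_zh(z)$ shows that $V(1,z)=h(z)$. All the inequalities are then equalities at $D^*$. ∎

Whenever $\mathcal E(D^*)=\mathsf F$, the variable $D^*$ maximizes $\mathcal E$. Its first-order condition, combined with (6.4), is
$$
\partial_zh(Y,B_1+D^*)=J_1. \tag{6.7}
$$

Now suppose that $(\mu,c,q)$ is stationary, and let $a(t)=\alpha\,\mathbb E(\phi_t^*)^2$. By Definition 2 and (6.1), the function $a$ is nondecreasing and at most $1$. Moreover,
$$
a=1\ \text{on }[q,1),\qquad\alpha\|D_q^*\|^2=q-r^2,\qquad\alpha\|D^*\|_\gamma^2=\int_{r^2}^1\gamma. \tag{6.8}
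$$
Thus $D^*$ has nonnegative slack and $\alpha\|D^*\|^2=1-r^2$. Condition (ii) gives $\mathcal E(D^*)=\mathsf F$, so (6.7) holds.

## 7 Lower bound: Proof of Theorem 3.1

### 7.1 From rounds to a delayed control problem

**Definition 4.** A variable $D\in L^2(\mathcal F_1)$ is *$T$-admissible* if $\alpha\|D\|^2\le1-r^2$ and there are deterministic times $r^2=t_0\le\dots\le t_{T+1}=1$ such that
$$
\alpha\|D-D_{t_{j-1}}\|^2\le1-t_j,\qquad1\le j\le T+1. \tag{7.1}
$$
Let $\mathscr W_T(r)$ be the supremum of $\mathbb Eh(Y,B_1+D)$ over $T$-admissible $D$.

The different indices on the two sides of (7.1) express the delay of one round.

**Proposition 7.1.** We have $\mathscr V_T(I)\le\sup_{r\in I}\mathscr W_T(r)$, even if the algorithm is given $\boldsymbol w_*$.

*Proof.* **Conditioning.** Condition on $\boldsymbol w_*$, on $\boldsymbol g=\boldsymbol X\boldsymbol w_*$, on $\boldsymbol y$ and on the seed. Let $\boldsymbol P_j$ project onto the span of $\boldsymbol w_*$ and the columns of $\boldsymbol V_1,\dots,\boldsymbol V_j$, where $\boldsymbol V_{T+1}=\widehat{\boldsymbol w}$. Let $\boldsymbol Q_j$ project onto the span of the columns of $\boldsymbol U_1,\dots,\boldsymbol U_j$. Write $\Delta\boldsymbol P_j$ and $\Delta\boldsymbol Q_j$ for their increments.

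The two queries in round $j$ reveal the new blocks $\boldsymbol Q_{j-1}^\perp\boldsymbol X\Delta\boldsymbol P_j$ and $\Delta\boldsymbol Q_j\boldsymbol X\boldsymbol P_j^\perp$. By induction, the unrevealed block is conditionally standard Gaussian. Completing each new block with fresh entries gives standard Gaussian $n\times d$ matrices $\boldsymbol\Xi_j,\boldsymbol\Xi_j'$, each independent of everything that precedes it, such that
$$
\boldsymbol Q_{j-1}^\perp\boldsymbol X\Delta\boldsymbol P_j=\boldsymbol Q_{j-1}^\perp\boldsymbol\Xi_j\Delta\boldsymbol P_j,\qquad \Delta\boldsymbol Q_j\boldsymbol X\boldsymbol P_j^\perp=\Delta\boldsymbol Q_j\boldsymbol\Xi_j'\boldsymbol P_j^\perp.
$$
The Gaussian blocks $\boldsymbol Q_{j-1}\boldsymbol\Xi_j\Delta\boldsymbol P_j$ and $\Delta\boldsymbol Q_j\boldsymbol\Xi_j'\boldsymbol P_j$ have both dimensions $o(d)$. Their operator norms are therefore $o_P(\sqrt d)$.

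Set $t_j=\|\boldsymbol P_j\widehat{\boldsymbol w}\|_2^2$, $\boldsymbol g_j=\boldsymbol\Xi_j\Delta\boldsymbol P_j\widehat{\boldsymbol w}$ and $\boldsymbol d_j=\Delta\boldsymbol Q_j\boldsymbol\Xi_j'\boldsymbol P_j^\perp\widehat{\boldsymbol w}$. Summing the blocks gives
$$
\boldsymbol X\widehat{\boldsymbol w}=\langle\widehat{\boldsymbol w},\boldsymbol w_*\rangle\boldsymbol g+\sum_{j\le T+1}\boldsymbol g_j+\sum_{j\le T}\boldsymbol d_j+o_P(\sqrt n), \tag{7.2}
$$
with the error measured in Euclidean norm.

**Variance constraint.** In a basis adapted to the $\Delta\boldsymbol Q_i$, the matrix $\sum_{i\ge j}\Delta\boldsymbol Q_i\boldsymbol\Xi_i'$ has $o(d)$ nonzero rows, which are i.i.d. standard Gaussian. Its operator norm is at most $(1+o_P(1))\sqrt d$. Since $\boldsymbol P_i^\perp=\boldsymbol P_i^\perp\boldsymbol P_j^\perp$ for $i\ge j$,
$$
\frac1n\Big\|\sum_{i\ge j}\boldsymbol d_i\Big\|_2^2\le\frac{1-t_j}\alpha+o_P(1). \tag{7.3}
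$$

**Independence of increments.** The vectors $\boldsymbol g_i,\boldsymbol d_i$ with $i<j$ depend on the final output. However, they lie in a subspace $E_j$ of dimension $o(n)$ that is determined before $\boldsymbol\Xi_j$.

Fix a bounded Lipschitz function $\psi$. Fix also a tuple $\boldsymbol e$ of $2j-2$ vectors in $E_j$ of norm at most $C\sqrt n$, and a vector $\boldsymbol v$ in the range of $\Delta\boldsymbol P_j$ with $\|\boldsymbol v\|_2\le1$. By Hoeffding's inequality, for each $\eta>0$,
$$
\left|\frac1n\sum_{k\le n}\Big[\psi\big(y_k,(\boldsymbol g)_k,(\boldsymbol e)_k,(\boldsymbol\Xi_j\boldsymbol v)_k\big)-\mathbb E_Z\psi\big(y_k,(\boldsymbol g)_k,(\boldsymbol e)_k,\|\boldsymbol v\|_2Z\big)\Big]\right|\le\eta
$$
outside an event of conditional probability $e^{-\Omega(n)}$. The parameters $(\boldsymbol e/\sqrt n,\boldsymbol v)$ admit nets of size $e^{o(n)}$ at any fixed accuracy, and $\|\boldsymbol\Xi_j\|_{\rm op}=O_P(\sqrt n)$. Hence the left side tends to zero in probability, uniformly over all such $(\boldsymbol e,\boldsymbol v)$.

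**Passing to the limit.** Suppose that the algorithm achieves value $v$. For each $n$, choose an outcome on which it does so and on which the preceding estimates hold with vanishing errors. A diagonal argument allows this for a countable determining family of functions $\psi$.

Along a subsequence, the overlap converges to some $r\in I$ and the times $t_j$ converge. By tightness, we may also assume that the empirical law of the rows converges to the law of a vector
$$
(Y,G,g_1,d_1,\dots,g_T,d_T,g_{T+1}).
$$
Each $g_j$ is $\mathsf N(0,t_j-t_{j-1})$ and independent of the variables listed before it. By (7.3) and Fatou's lemma, $\alpha\|\sum_{i\ge j}d_i\|^2\le1-t_j$. By (7.2) and uniform integrability,
$$
v\le\mathbb Eh\Big(Y,\ rG+\sum_jg_j+\sum_jd_j\Big).
$$

Realize $g_j$ as $B_{t_j}-B_{t_{j-1}}$. Realize $d_j$ as a function of the preceding variables and of an independent uniform variable contained in $\omega$. Then $d_j$ is $\mathcal F_{t_j}$-measurable. For $D=\sum_jd_j$ we get $\|D-D_{t_{j-1}}\|\le\|\sum_{i\ge j}d_i\|$, so $D$ is $T$-admissible. ∎

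### 7.2 The cost of the delay

Let $D$ be $T$-admissible. Since $\|D-D_t\|$ is nonincreasing,
$$
S(t)\ge t_j-t\ge0\qquad\text{for }t\in[t_{j-1},t_j]. \tag{7.4}
$$
Equations (6.3) and (6.5) already imply $\mathscr W_T(r)\le\mathsf P(r)$ for $|r|<1$. This also holds at $r=\pm1$, where $D=0$.

Now let $(\mu,c,q)$ be stationary, so that $\gamma'\ge0$ by Lemma 2.1. We may assume $q<\tau<1$. Put $\delta=\mathsf F(\mu,c,r)-\mathbb Eh(Y,B_1+D)$. Then
$$
\delta\ge\frac1{2\alpha}\int_q^1S\gamma'+\kappa_\tau\|D_\tau-D_\tau^*\|^2. \tag{7.5}
$$

The second term prevents the slack from oscillating. Indeed, (6.8) gives $S'=\alpha\,\mathbb E[(\phi-\phi^*)(\phi+\phi^*)]$ on $(q,1)$. Since $\|D\|,\|D^*\|\le\alpha^{-1/2}$,
$$
\int_q^\tau|S'|\le2\sqrt\alpha\,\|D_\tau-D_\tau^*\|\le2\sqrt{\alpha\delta/\kappa_\tau}. \tag{7.6}
$$

Consider the intervals $I_j=[t_{j-1},t_j]\cap[q,\tau]$ of positive length. Set $v_j=\int_{I_j}|S'|$ and $m_\tau=\sup_{[q,\tau]}\sqrt{\gamma'}$. By (7.4), the slack at the left endpoint of $I_j$ is at least $|I_j|$. Thus $S\ge(|I_j|-v_j)_+$ throughout $I_j$. The Cauchy–Schwarz inequality gives
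$$
\Big(\int_{I_j}S\gamma'\Big)^{1/2}\ge\Big(1-\frac{v_j}{|I_j|}\Big)_+^{1/2}\int_{I_j}\sqrt{\gamma'}\ \ge\ \int_{I_j}\sqrt{\gamma'}-m_\tau v_j.
$$
Sum over the at most $T+1$ intervals and apply Cauchy–Schwarz again. By (7.5) and (7.6),
$$
\int_q^\tau\sqrt{\gamma'}\le\sqrt\delta\,\Big(\sqrt{2\alpha(T+1)}+2m_\tau\sqrt{\alpha/\kappa_\tau}\Big).
$$
This proves (3.1) for $\mathscr W_T(r)$, with $C_\tau=2m_\tau\sqrt{\alpha/\kappa_\tau}$. Proposition 7.1 transfers it to $\mathscr V_T(r)$. Letting $T\to\infty$ and then $\tau\uparrow1$ completes the proof. ∎

## 8 Averaged two-stage AMP: Proof of Theorem 3.2

### 8.1 Approximate message passing

Let the $F_j$ be Lipschitz functions applied row-wise, and let $\boldsymbol\omega$ have i.i.d. Gaussian rows of fixed dimension. Consider the iteration
$$
\boldsymbol u^j=F_j(\boldsymbol y,\boldsymbol\omega,\boldsymbol z^{<j}),\qquad\boldsymbol w^j=\frac1n\boldsymbol X^{\mathsf T}\boldsymbol u^j-\sum_{l<j}b_{jl}\boldsymbol w^l,\qquad\boldsymbol z^j=\boldsymbol X\boldsymbol w^j-\frac dn\boldsymbol u^j.
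$$
Each step uses one round. Its state evolution is a centered Gaussian family $(G,Z^1,Z^2,\dots)$, independent of $(\varepsilon,\omega)$. With $U^j=F_j(Y,\omega,Z^{<j})$ and $b_{jl}=\mathbb E\,\partial_{z^l}F_j$, the covariances are
$$
r_j:=\mathbb E[GZ^j]=\mathbb E[GU^j]-\sum_{l<j}b_{jl}r_l,\qquad\mathbb E[Z^jZ^l]=r_jr_l+\frac1\alpha\mathbb E[U^jU^l]. \tag{8.1}
$$
We use two known facts.

- *State evolution* ([BM11, JM13]; see [MZ26, Section 7.1]). For any fixed number of steps, $\langle\boldsymbol w^j,\boldsymbol w_*\rangle\to r_j$ and $\langle\boldsymbol w^j,\boldsymbol w^l\rangle\to\mathbb E[Z^jZ^l]$. The empirical law of the rows of $(\boldsymbol y,(\boldsymbol X\boldsymbol w^j)_j)$ converges in $W_2$ to the law of $(Y,(Z^j+U^j/\alpha)_j)$.
- *Initialization* [MZ26, Section 7.2]. Under (2.3), a finite number $T_0$ of steps produces an iterate with $r_{T_0}=r$ and $\mathbb E(Z^{T_0})^2=q$. The case $q=1$ follows by rescaling the last nonlinearity.

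We relabel the field produced by the initialization as $Z^0$.

### 8.2 First stage: Averaged fixed-point AMP

As in [MZ26], let $F(y,z)=\alpha\,\partial_xf_y(q,z)/\gamma(q)$, and take $U^j=F(Y,Z^{j-1})$ for $j\ge1$. Equations (2.2), (6.8) and (8.1) show that $r_j=r$ and $\mathbb E(Z^j)^2=q$ for all $j$.

Write $Z^j=rG+\sqrt{q-r^2}\,N^j$ and $\rho_{jl}=\mathbb E[N^jN^l]$. Expand $F$ in Hermite polynomials of $N^j$, conditionally on $(Y,G)$. Then (8.1) becomes
$$
\rho_{j+1,l+1}=\sum_{k\ge0}\pi_k\rho_{jl}^k,\qquad\pi_k\ge0,\qquad\sum_k\pi_k=1,\qquad\sum_kk\pi_k=a(q).
$$
For $k\ge2$ and $|\rho|\le1$, we have $1-\rho^k\le k(1-\rho)-(1-\rho)^2$. With $\pi_+=\sum_{k\ge2}\pi_k$, it follows that
$$
1-\rho_{j+1,l+1}\le a(q)(1-\rho_{jl})-\pi_+(1-\rho_{jl})^2. \tag{8.2}
$$

In case (b), $q=1$ and $a(1)<1$, so $\|Z^j-Z^{j-1}\|$ decays exponentially. The value of $\boldsymbol w^j$ is $\mathbb Eh(Y,Z^j+F(Y,Z^{j-1})/\alpha)$. This is exponentially close to $\mathbb Eh(Y,B_1+D^*)=\mathsf F$, which proves (b).

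In all remaining cases, $a(q)=1$. Then $\pi_+>0$, since otherwise $\pi_1=1$, contradicting the boundedness of $F$. By (8.2), the quantity $1/(1-\rho)$ increases by at least $\pi_+$ per step. Hence
$$
\|Z^j-Z^l\|^2=O(1/L)\qquad\text{uniformly over }j,l\ge L. \tag{8.3}
$$

Set $L=\lceil T^{2/3}\rceil$. Let $\bar{\boldsymbol w},\bar Z,\bar U$ be the averages of $\boldsymbol w^j,Z^j,U^j$ over $L<j\le2L$, and put $\bar q=\mathbb E\bar Z^2$. By (8.1) and (8.3),
$$
\mathbb E[G\bar Z]=r,\qquad 0\le q-\bar q=O(1/L),\qquad\mathbb E\bar U^2=\alpha(\bar q-r^2). \tag{8.4}
$$

Replacing $U^j$ by $F(Y,Z^j)$ changes $\bar U$ by $O(1/L)$, because the difference telescopes. Now expand $F(Y,Z^j)$ around $\bar Z$. The linear terms cancel in the average. The remainders are $O(1/L)$ in $L^2$, by (8.3) and Gaussianity. Finally, $\partial_xf(q,\cdot)-\partial_xf(\bar q,\cdot)=O(1/L)$, since $f$ solves the heat equation on $[\bar q,q]$ and $\partial_x^3f$ is bounded there. Therefore
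$$
\Big\|\frac{\bar U}\alpha-\frac{\partial_xf_Y(\bar q,\bar Z)}{\gamma(q)}\Big\|^2=O(L^{-2})=o(1/T). \tag{8.5}
$$

### 8.3 Second stage: Incremental AMP with unequal steps

Fix a positive Lipschitz function $s$ on $[q,1]$ with $\int_q^1dt/s(t)<1$, and extend it to the left by $s(q)$. If $\bar q=1$, this stage and all terms involving its steps are omitted. Otherwise, let
$$
N=\Big\lceil T\int_{\bar q}^1\frac{dt}{s(t)}\Big\rceil.
$$
Divide $[\bar q,1]$ into consecutive intervals $I_1,\dots,I_N$ of equal $dt/s$-measure. Their lengths $\Delta_j$ satisfy
$$
\Delta_j\le\frac1T\max_{I_j}s,\qquad\frac{\Delta_{j+1}}{\Delta_j}=1+O(1/T). \tag{8.6}
$$
For large $T$, the total number of steps is $T_0+2L+N\le T$.

By (8.4), we may realize $(B_t)_{t\ge\bar q}$ with $B_{\bar q}=\bar Z$ and with increments independent of the first stage. We include the first-stage variables and a fresh standard Gaussian $\zeta$ in $\mathcal F_{\bar q}$. The processes $D^*$, $\phi^*$ and $J$ on $[\bar q,1]$ depend only on $Y$ and this path. In particular, $D^*_{\bar q}=\partial_xf_Y(\bar q,\bar Z)/\gamma(q)$.

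For $j<N$, define
$$
R_j=k_j\int_{I_j}\phi_t^*\,dB_t,\qquad k_j=\Big(\Delta_{j+1}\Big/\int_{I_j}a\Big)^{1/2}.
$$
Then $\alpha\|R_j\|^2=\Delta_{j+1}$. By (6.1), $a=1-O(1/L)$ on $[\bar q,1)$, and so $k_j=1+O(1/L)$.

On $I_j$, the path $B$ is determined by its starting point, its increment $g_j$ and an independent bridge $\omega_j$. Thus $R_j$ is a function of $(Y,\bar Z,g_{\le j},\omega_{\le j})$, and its average over $(g_j,\omega_j)$ vanishes. The algorithm samples the bridges itself and uses its new AMP fields as the increments $g_j$. Its next $N$ nonlinearities are
$$
\sqrt{\alpha\Delta_1}\,\zeta,\quad\alpha R_1,\quad\dots,\quad\alpha R_{N-1}.
$$

To apply state evolution, approximate each $R_j$ within $T^{-3}$ in $L^2$ by a bounded Lipschitz function of finitely many coordinates. Subtracting its average over $(g_j,\omega_j)$ and rescaling restores the zero conditional mean and the second moment. These approximations change the final value by $O(T^{-2})$, and we suppress them.

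We check by induction that the new fields have the required law. Each new nonlinearity is orthogonal to $G$ and to all earlier nonlinearities. Its coefficients $b_{jl}$ on first-stage fields vanish by the zero conditional mean. Earlier second-stage fields have $r_l=0$. By (8.1), the $j$-th new field is therefore $\mathsf N(0,\Delta_j)$, independent of $(G,\varepsilon,\omega)$ and of all earlier fields.

### 8.4 Combining the two stages

The output is the normalized sum of $\bar{\boldsymbol w}$ and the $N$ new iterates. Before normalization, its squared norm tends to $\bar q+\sum_j\Delta_j=1$. Its overlap tends to $r$, and its value tends to $\mathbb Eh(Y,B_1+D)$, where
$$
D=\frac{\bar U}\alpha+\sqrt{\frac{\Delta_1}\alpha}\,\zeta+\sum_{j<N}R_j.
$$
By (8.5) and $k_j=1+O(1/L)$,
$$
\|D-D^*\|^2\le\frac{\Delta_1+\Delta_N}\alpha+O(L^{-2}). \tag{8.7}
$$
Since $\gamma$ is constant on $[0,q]$, we can compute $\|\cdot\|_\gamma$ with initial time $\bar q$. Taylor's formula, (6.4) and (6.7) give
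$$
\begin{aligned}
\mathbb Eh(Y,B_1+D)&\ge\mathsf F+\langle D^*,D-D^*\rangle_\gamma-\frac K2\|D-D^*\|^2\\
&\ge\mathsf F+\frac12\big(\|D\|_\gamma^2-\|D^*\|_\gamma^2\big)-\frac{K+\gamma(1)}2\|D-D^*\|^2.
\end{aligned} \tag{8.8}
$$

Let $\gamma_j$ be the average of $\gamma$ over $I_j$. Both $\gamma$ and $a$ are nondecreasing, so $\int_{I_j}\gamma a\ge\gamma_j\int_{I_j}a$. Using (8.4) and (6.8),
$$
\alpha\|D\|_\gamma^2\ge\gamma(q)(\bar q-r^2)+\sum_{j<N}\gamma_j\Delta_{j+1},\qquad\alpha\|D^*\|_\gamma^2=\gamma(q)(\bar q-r^2)+\sum_{j\le N}\gamma_j\Delta_j.
$$
Hence
$$
\alpha\big(\|D^*\|_\gamma^2-\|D\|_\gamma^2\big)\le\gamma_1\Delta_1+\sum_{j=2}^N(\gamma_j-\gamma_{j-1})\Delta_j.
$$
Insert this bound, (8.6) and (8.7) into (8.8). The resulting Riemann–Stieltjes sum converges, and we obtain
$$
\limsup_{T\to\infty}T\big(\mathsf F-\mathbb Eh(Y,B_1+D)\big)\le\frac1{2\alpha}\int_q^1s\gamma'+C\big(s(q)+s(1)\big), \tag{8.9}
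$$
where $C$ does not depend on $s$.

If $q=1$, take $s$ arbitrarily small. Otherwise, let $s_\eta$ be $(\gamma')^{-1/2}$ truncated to $[\eta,1/\eta]$. Then
$$
s_\eta\gamma'\le\sqrt{\gamma'}+\eta\gamma',\qquad 1/s_\eta\le\sqrt{\gamma'}+\eta.
$$
Approximate $s_\eta$ almost everywhere by Lipschitz functions $\tilde s$ with values in $[\eta,1/\eta]$ and endpoint values $\eta$. In (8.9), take
$$
s=(1+\eta)\,\tilde s\int_q^1\frac{dt}{\tilde s(t)}.
$$
Pass to the limit in the approximation, and then let $\eta\downarrow0$. The resulting bound is $\frac1{2\alpha}(\int_q^1\sqrt{\gamma'})^2=\mathsf C$. ∎

## 9 Analysis of the variational problem: Proof of Theorem 4.1

**Continuity and first variation.** Fix $\ell_0$ with $\ell_0K_+<1$. Consider pairs in $\mathscr L_+$ with $\ell(0)\le\ell_0$ and $\mu=0$ on $[0,r^2]$. For these, $\mathsf F=\max_D\mathcal E(D)$ by Lemma 6.2.

The functional $\mathcal E$ is strongly concave on $L^2(\mathcal F_1)$, with modulus $1/\ell_0-K_+$. Its gradient is
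$$
\partial_zh(Y,B_1+D)-\gamma(0)D_0-\int_0^1\gamma\,dD_t,
$$
which is continuous in $(r,\gamma,D)$ when $\gamma$ carries the uniform norm. It follows that $D^*$, $J_1$ and $\mathsf F$ depend continuously on $(r,\gamma)$.

For a perturbation $(\dot\mu,\dot c)$, we have $\dot\gamma=-\gamma^2\dot\ell$. The envelope theorem and integration by parts give
$$
\dot{\mathsf F}=\frac12\Big(\dot\ell(r^2)\Theta(r^2)+\int_{r^2}^1\dot\ell\,\Theta'\Big)=\frac12\Big(\dot c\,\Theta(1)+\int_{r^2}^1\dot\mu\,\Theta\Big). \tag{9.1}
$$

**Proof of (a): Existence.** Let $r$ be regular, with constant $\ell_0$. Restricting (6.5) to functions $D$ of $(Y,G)$ shows that, on all of $\mathscr L$,
$$
\mathsf F(\mu,c,r)\ge\mathbb E\sup_u\Big\{\bar h_r(Y,rG+u)-\frac{u^2}{2\ell(r^2)}\Big\}+\frac1{2\alpha}\int_{r^2}^1\gamma. \tag{9.2}
$$
Minimize $\mathsf F$ over the pairs considered above, under the additional constraint $\mu\le M$. Since $\gamma(t)\ge1/(c+M(1-t))$, the right side of (9.2) diverges as $c\downarrow0$. A minimizer therefore exists by the Arzelà–Ascoli theorem.

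By (4.1), some pair $(0,c)$ has value below the right side of (4.1). By (9.2), this pair and the minimizer both have $\ell(0)<\ell_0$. Equation (9.1) now shows that $\Theta(1)=0$ and, almost everywhere,
$$
\mu=0\ \text{ on }\{\Theta>0\},\qquad\mu=M\ \text{ on }\{\Theta<0\}.
$$

We claim that $\Theta\ge0$ when $M$ is large in terms of $h,\ell_0,\alpha$. Since $\Theta(r^2)\ge0=\Theta(1)$, a negative minimum would be interior. At that point $\Theta'=0$, and $\mu=M$ nearby. Equations (6.1), (6.2) and Lemma 6.1(c) would give
$$
\Theta''\le C(h,\ell_0)^2-\frac{2M\gamma^4}{\alpha(\gamma+K)}<0,
$$
because $\gamma\ge1/\ell_0$. This is impossible at a minimum.

Let $q$ be the first zero of $\Theta$, so that $\mu=0$ on $[0,q]$. On a component of $\{\Theta>0\}$ to the right of $q$, we would have $\mu=0$. By (6.1), $\Theta$ would be convex there, while vanishing at both endpoints. No such component exists, which proves (i).

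Condition (ii) follows from (i) and $\mathcal E(D^*)=\mathsf F$. If $q=1$, then $\Theta\ge0=\Theta(1)$ gives $\Theta'(1)\le0$, which proves (iii).

**Proof of (a): Uniqueness.** The control $D^*$ of any stationary triple has nonnegative slack and $\alpha\|D^*\|^2=1-r^2$. Apply (6.3) and (6.5) to it, using any $(\tilde\mu,\tilde c)\in\mathscr L_+$. This gives
$$
\mathsf F(\mu,c,r)\le\mathsf F(\tilde\mu,\tilde c,r)-\tilde\kappa_\tau\|D_\tau^*-\tilde D_\tau^*\|^2.
$$
Thus $\mathsf F(\mu,c,r)=\mathsf P(r)$, and any two stationary triples have the same $D^*$. By (6.7), they also have the same $J$.

If $q\wedge\tilde q<1$, the identity $dJ=\gamma\,dD^*$ and (6.8) give $\gamma=\tilde\gamma$ on $[q\wedge\tilde q,1]$. Both functions are constant before that interval. If $q=\tilde q=1$, use $J_1=\gamma D^*$ instead. Finally, $\gamma$ determines $q$ by Lemma 2.1.

**Proof of (a): Continuity.** Condition (4.1) persists near $r$ with the same $\ell_0$, and hence the same $M$ can be used. By (9.2), $c_r$ is locally bounded away from zero.

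Let $r_k\to r$. Every subsequential limit of $(\gamma_{r_k},q_{r_k})$ satisfies (i) and $\Theta\ge0$, so it is stationary. By uniqueness, $\gamma_{r_k}\to\gamma_r$ uniformly and $q_{r_k}\to q_r$.

The derivatives $\gamma_{r_k}'$ are uniformly bounded. They are also equi-Lipschitz on $(q_{r_k},\tau]$ for each $\tau<1$, by (2.4), (6.2), Lemma 6.1(b) and Itô's formula. They therefore converge almost everywhere to $\gamma_r'$. It follows that $\int_0^\tau\sqrt{\gamma_r'}$ and $\mathsf C(r)$ are continuous in $r$. The constants $C_\tau$ in (3.1) are locally bounded.

**Proof of (b).** Let $r_*$ be a maximizer. We first verify (2.2). Choose $t$ with $r_*^2<t<q_{r_*}$. For $r,\rho$ near $r_*$, we have $\mu_r=0$ on $[0,t]$, and hence
$$
\mathsf F(\mu_r,c_r,\rho)=\mathbb Ef_Y\big(t,\rho G+\sqrt{t-\rho^2}Z\big)+\frac1{2\alpha}\int_{\rho^2}^1\gamma_r.
$$
Its derivative in $\rho$ is
$$
\mathbb E\Big[\Big(G-\frac{\rho Z}{\sqrt{t-\rho^2}}\Big)J_t\Big]-\frac{\rho\gamma_r(0)}\alpha=\mathbb E[GJ_t]-\rho\,\mathbb EA_t-\frac{\rho\gamma_r(0)}\alpha,
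$$
which is jointly continuous in $(r,\rho)$. Moreover,
$$
0\ge\mathsf P(r)-\mathsf P(r_*)\ge\mathsf F(\mu_r,c_r,r)-\mathsf F(\mu_r,c_r,r_*).
$$
Letting $r\to r_*$ from both sides shows that the derivative vanishes at $(r_*,r_*)$. Both $J$ and $A$ are martingales up to time $q_{r_*}$, so this is (2.2).

Theorem 3.2 now yields $\mathscr V_T(I)\ge\max_I\mathsf P-(\mathsf C(r_*)+o(1))/T$ for every maximizer $r_*$.

For the converse, use Proposition 7.1 to choose $r_T\in I$ with $\mathscr W_T(r_T)\ge\mathscr V_T(I)-T^{-2}$. We have $\mathscr W_T\le\mathsf P$, and $\mathsf P$ is upper semicontinuous as an infimum of continuous functions. Thus every limit point of $(r_T)$ is a maximizer.

Along a convergent subsequence, apply the bound of Section 7.2 to $\mathscr W_T(r_T)$, and use $\mathsf P(r_T)\le\max_I\mathsf P$. The constants are locally uniform. Letting $T\to\infty$ and then $\tau\uparrow1$ gives the matching inequality. ∎

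## A Appendix for Section 5

Since $\sigma$ is Lipschitz and not affine, it is not a polynomial, and $\xi'''>0$ on $(0,1)$. Hence $(t-r^2)\xi''(t)-\xi'(t)$ is strictly increasing on $(r^2,1)$. The minimizer $q=q(r)$ is therefore unique and continuous in $r$. Define
$$
\bar\gamma_r(t)^2=\begin{cases}\xi'(q)/(q-r^2),&t\le q,\\ \xi''(t),&t>q.\end{cases}
$$
The function $\bar\gamma_r$ is continuous and nondecreasing on $[0,1)$, and $\bar\gamma_r\ge|\sigma_1|/\sqrt{1-r^2}$. Direct calculation gives $\overline{\mathsf C}(r)=\frac12\sqrt{\beta/\bar\alpha}\,(\int\sqrt{\bar\gamma_r'})^2$ and
$$
\overline{\mathsf P}(r)=\xi_{\varphi\sigma}(r)+\sqrt{\frac\beta{\bar\alpha}}\int_{r^2}^1\bar\gamma_r,\qquad\overline{\mathsf P}'(r)=\xi'_{\varphi\sigma}(r)-\sqrt{\frac\beta{\bar\alpha}}\,r\bar\gamma_r(0). \tag{A.1}
$$
Since $\xi'_{\varphi\sigma}$ is bounded, all maximizers of $\overline{\mathsf P}$ lie in $(-1,1)$.

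### A.1 Proof of Proposition 5.1(a)

**The threshold.** Uniformly in $r$, we have $\mathbb E[\partial_x\bar h_r(Y,rG)^2]\to\beta\xi'(r^2)\ge\beta\sigma_1^2$. By (4.2), every $r\in(-1,1)$ is regular for large $\alpha$, with the same $\ell_0$.

Since $\|D^*\|\le\alpha^{-1/2}$, equation (6.7) gives $J_1\to\chi(\varepsilon)\sigma'(B_1)$ in $L^2$. Hence $p(t):=\mathbb EJ_t^2$ converges to $\beta\xi'(t)$, uniformly in $r$ and $t$.

Stationarity and $\Theta\ge0$ have two consequences. First, $q_r$ minimizes $p(t)/(t-r^2)$. Second, $\alpha^{-1}\int_{r^2}^t\gamma_r^2$ is the greatest convex function below $p$ that vanishes at $r^2$. Convex envelopes are stable under uniform convergence, and derivatives of convex functions converge wherever the limit is differentiable. Therefore, whenever $r\to r_0\in(-1,1)$ along (5.1),
$$
q_r\to q(r_0),\qquad\gamma_r(t)/\sqrt\alpha\to\sqrt\beta\,\bar\gamma_{r_0}(t)\quad\text{for }t<1.
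$$

By Taylor's formula, (6.4) and (6.8),
$$
\mathsf P(r)=\mathbb Eh(Y,B_1)+\mathbb E[J_1D^*]+O(1/\alpha)=\sqrt\lambda\,\xi_{\varphi\sigma}(r)+\frac1\alpha\int_{r^2}^1\gamma_r+O(\lambda).
$$
The bound $\int_{r^2}^1\gamma_r^2/\alpha=p(1)\le K^2$ justifies passing to the limit in the integral. It also controls the integral near $r=\pm1$, where $\mathsf P(\pm1)=\mathbb Eh(Y,\pm G)$. Thus $\mathsf P/\sqrt\lambda\to\overline{\mathsf P}$ uniformly, and all maximizers of $\mathsf P$ converge to $r_*$.

**The Bayes condition.** Put $q=q(r_*)$ and $x=r_*^2/q$. Cauchy–Schwarz on the Hermite coefficients gives $\xi'_{\varphi\sigma}(r_*)^2\le\xi'(q)\xi'_{\varphi\varphi}(x)$. Also $\beta>1$, because $\mathbb E[\varepsilon\chi(\varepsilon)]=1$ and $\chi$ is bounded. The equation $\overline{\mathsf P}'(r_*)=0$ therefore implies
$$
\frac x{1-x}=\frac{\bar\alpha}\beta\,\frac{\xi'_{\varphi\sigma}(r_*)^2}{\xi'(q)}<\bar\alpha\,\xi'_{\varphi\varphi}(x).
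$$
The reverse inequality between the outer terms holds for arguments near $1$. Hence $x$ is smaller than the unique root $x_B$. By [MZ26, Appendix D.2], $\liminf c_{\rm Bayes}^2\ge x_B/(1-x_B)$ along (5.1). So (2.3) holds at every maximizer for large $\alpha$.

**The constant.** On $(q_r,1)$, equation (2.4) reads
$$
\frac{\gamma_r'}{\sqrt\alpha}=\frac{\gamma_r}{\sqrt\alpha}\cdot\frac{\mathbb E(\partial_x^3f)^2}{2\,\mathbb E[A^2(1+A/\gamma_r)]}.
$$
Here $\gamma_r^2/\alpha=\mathbb EA^2$ is bounded above by Lemma 6.1(c), and below by $p(r^2)$. It follows that $\gamma_r'/\sqrt\alpha$ is bounded and that $\mu_r=O(\alpha^{-1/2})$.

As in Section 9, the functions $\gamma_r'/\sqrt\alpha$ are then equi-Lipschitz on $(q_r,\tau]$. Along maximizers, they converge almost everywhere to $\sqrt\beta\,\bar\gamma_{r_*}'$. Bounded convergence gives $\mathsf C(r)/\sqrt\lambda\to\overline{\mathsf C}(r_*)$. ∎

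### A.2 Proof of Proposition 5.1(b)

Proposition 7.1 uses only the continuity and uniform integrability of $h$. Both hold for $y\sigma(z)$, since $y^2$ is uniformly integrable and $z$ has bounded second moment under the empirical laws.

Let $D$ be $T$-admissible. Then $\tilde D=\sqrt\alpha D$ is $T$-admissible with parameter $1$ in place of $\alpha$. The function $\sigma$ is Lipschitz and almost everywhere differentiable, and $B_1\sim\mathsf N(0,1)$. Its first-order Taylor remainder is therefore $|D|$ times a bounded variable that tends to zero in probability. Uniformly over $r$ and $D$,
$$
\lambda^{-1/2}\,\mathbb E[Y\sigma(B_1+D)]=\xi_{\varphi\sigma}(r)+\bar\alpha^{-1/2}\,\mathbb E[J_1\tilde D]+o(1),\qquad J_1:=\varepsilon\sigma'(B_1).
$$

For $|r|<1$, let $J_t=\mathbb E[J_1|\mathcal F_t]$, so that $\mathbb EJ_t^2=\xi'(t)$. Define
$$
D^*=\frac{J_{r^2}}{\bar\gamma_r(0)}+\int_{r^2}^1\frac{dJ_t}{\bar\gamma_r(t)}.
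$$
Then (6.4) and (6.8) hold with $\alpha=1$ and $\gamma=\bar\gamma_r$. Let $S$ be the slack of $\tilde D$. Polarization and Tonelli's theorem give
$$
\int_{r^2}^1\bar\gamma_r-\mathbb E[J_1\tilde D]\ge\frac12\int_{r^2}^1S\bar\gamma_r'+\frac{|\sigma_1|}2\|\tilde D-D^*\|^2.
$$
This is (7.5), so the rest of Section 7.2 applies. The constant $C_\tau$ is uniform in $r$, since $\bar\gamma_r'\le\xi'''(\tau)/(2|\sigma_1|)$ on $[0,\tau]$. We obtain
$$
\limsup_{(5.1)}\frac{\mathscr V_T}{\sqrt\lambda}\le\sup_r\left\{\overline{\mathsf P}(r)-\frac1{\sqrt{\bar\alpha}}\left(\frac{\int_0^\tau\sqrt{\bar\gamma_r'}}{\sqrt{2(T+1)}+C_\tau}\right)^2\right\}.
$$
Both terms are continuous in $r$. Letting $T\to\infty$ and then $\tau\uparrow1$ proves the claim. ∎

## B Appendix for Section 6

*Proof of Lemma 6.1.* **Terminal data.** The function $f_y(1,\cdot)$ is $K$-Lipschitz and lies within $cK^2/2$ of $h(y,\cdot)$. It is Lipschitz in $y$ in the uniform norm. Writing $h(y,\cdot)$ as a supremum of parabolas of curvature $-K$ shows that $\partial_x^2f(1,\cdot)\ge-K/(1+cK)$ in the sense of distributions.

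If $cK_+<1$, let $z$ solve $x=z-c\,\partial_zh(y,z)$. Then $z$ is Lipschitz in $(x,y)$, and at $t=1$,
$$
\partial_xf=\partial_zh,\qquad\partial_x^2f=\frac{\partial_z^2h}{1-c\,\partial_z^2h},\qquad\partial_x^3f=\frac{\partial_z^3h}{(1-c\,\partial_z^2h)^3}.
$$

**Approximation.** For a step function $\mu$ and mollified terminal data, the Cole–Hopf transform gives a solution with $|\partial_xf|\le K$ and bounded higher derivatives in $x$. By comparison, two such solutions satisfy
$$
\|f-\tilde f\|_\infty\le\|f(1,\cdot)-\tilde f(1,\cdot)\|_\infty+\frac{K^2}2\|\mu-\tilde\mu\|_{L^1}.
$$
The solution of (2.1) is their uniform limit. This gives its continuity and the bound on $f-h$. It suffices to prove the remaining estimates for the approximations.

**Maximum principle.** Let $\mathcal A=\partial_t+\mu\,\partial_xf\,\partial_x+\frac12\partial_x^2$. The derivatives $w=\partial_x^2f$ and $v=\partial_x^3f$ solve
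$$
\mathcal Aw=-\mu w^2,\qquad\mathcal Av=-3\mu wv.
$$
The function $-K/(1+K\ell(t))$ solves the first equation, so it bounds $w$ from below. This proves (a).

Under the hypotheses of (c), the function $K_+/(1-K_+\ell(t))$ also solves that equation and bounds $w$ from above. The second equation then gives
$$
\|v\|_\infty\le\|v(1,\cdot)\|_\infty\exp(3\ell_0\|w\|_\infty).
$$
This proves (c).

**Interior estimates.** Let $P_t$ be the heat semigroup, so that $\|\partial_xP_tg\|_\infty\le t^{-1/2}\|g\|_\infty$. For $t<s\le(1+\tau)/2$,
$$
f(t,\cdot)=P_{s-t}f(s,\cdot)+\frac12\int_t^s\mu(u)\,P_{u-t}\big[(\partial_xf(u,\cdot))^2\big]\,du.
$$
Differentiate $j+1$ times, placing one derivative on the heat kernel. If the derivatives of orders $1,\dots,j$ are bounded on $[0,s]$, then
$$
\|\partial_x^{j+1}f(t,\cdot)\|_\infty\le\frac C{\sqrt{s-t}}+C\int_t^s\frac{1+\|\partial_x^{j+1}f(u,\cdot)\|_\infty}{\sqrt{u-t}}\,du.
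$$
The singular Gronwall inequality bounds the left side on any smaller time interval. Induction on $j$ gives the bounds in (b). Lipschitz continuity in $t$ follows from (2.1). Lipschitz continuity in $y$ follows by applying the same argument to $f_y-f_{y'}$. ∎
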